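# Every Learner That Permits Safe Feature Elimination Needs Exponentially Many Samples under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-sensor system is often released with a fixed set of sensors and then retrained by users whose input distributions differ. In *safe distributionally robust feature selection*, the developer removes only sensors that no user's learner would select. We determine the statistical cost of this guarantee. Our only structural assumption on the learner is the one that makes such removal valid: deleting unselected features does not change the selection. For $k$-sparse linear models, density ratios in $[1-\delta,1+\delta]$, and failure probability at most $(6k)^{-4}$, the optimal sample size of such learners is $\exp((2/\pi+O(\delta))\delta^2k)$ up to polynomial factors. With fewer samples, every such learner either misses an entire signal or forces the developer to install $\Omega(d/k)$ irrelevant sensors out of $d$. A learner without the property needs only polynomially many samples. An exponential lower bound also holds for Gaussian regression with nearly uncorrelated features.

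## 1. Introduction

The developer of a sensing system chooses its sensors before knowing where it will be used. Each user later fits a sparse model to a local environment, and different users may select different sensors. Hanada et al. (2026) formulated this as *distributionally robust feature selection (DRFS)* under covariate shift. Their target is the *DR feature subset*, which consists of the features selected in at least one admissible environment. Their method, safe-DRFS, computes a superset of it for $L_1$-regularized models.

This approach is useful only if the DR feature subset is itself small. No screening rule can compensate for a learner that selects irrelevant sensors under small shifts. Hanada et al. name other regularizers as a direction for future work. We study the general question behind that suggestion: is there *any* learner that permits safe elimination, finds the signal, and has a small DR feature subset?

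We call a learner *screenable* if deleting features that it did not select leaves its selection unchanged. This is the property on which safe elimination rests. We show that screenable learners can meet the other two requirements only with a sample size exponential in the sparsity, and we identify the leading constant in the exponent.

Our key idea is to construct *twin features*. Consider a sequence of coefficients that grows geometrically from below the noise level. An accurate learner selects some of these features. Let $j$ be the first selected one in the sequence. The unselected features before it jointly carry much more signal than $j$ does. A small shift can correlate an irrelevant feature $j'$ with their sum, so that $j$ and $j'$ become exactly exchangeable once the unselected features are hidden. A screenable learner must reach the same decision with those features hidden, so it cannot reliably prefer $j$ to $j'$.

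### Related Works

**Safe screening and DR feature selection.** Safe screening was introduced by El Ghaoui et al. (2012); see Ndiaye et al. (2017) for duality-gap rules. Hanada et al. (2024; 2026) extended it to uncertain instance weights. Swaroop et al. (2025) and Lyu et al. (2026) select features that predict well across several populations, without requiring each user's model to be preserved exactly. These works provide algorithms. We bound the size of the set that every safe algorithm must retain.

**False selections.** The Lasso needs an irrepresentable condition to exclude irrelevant features (Zhao & Yu, 2006; Wainwright, 2009). Su et al. (2017) and Su (2018) showed that unfitted signal acts as noise and causes early false selections for the Lasso and sequential methods. Our construction uses the same intuition. Zhu & Wu (2021) characterized when best subset selection with too small a budget avoids false selections, and Zhang et al. (2017) proved prediction lower bounds for separable penalties. All of these results use the form of the estimator.

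Information-theoretic bounds (Helmbold & Long, 2012; Gao & Aragam, 2025) apply to all learners. They cannot yield our result, because our problem is easy for thresholded estimators (Meinshausen & Yu, 2009). To our knowledge, no earlier lower bound for feature selection is derived from screenability alone.

**Choice axioms.** Screenability is the outcast axiom of choice theory (Aizerman & Malishevski, 1981) applied to features. Its analogue for instances is stable sample compression (Bousquet et al., 2020). Muandet (2022) proved an Arrow-type theorem for a different problem, the aggregation of risks across environments. We use reverse hypercontractivity (Borell, 1982; Mossel et al., 2013) to make two incompatible decisions occur together. That idea comes from the quantitative Arrow theorem of Mossel (2012).

### Main Contributions

Our contributions are threefold. First, we prove an exponential lower bound for every screenable learner, including randomized learners and learners that optimize no objective (Theorem 3.3). Second, we construct a screenable learner that attains the same leading exponent, while a non-screenable learner needs only polynomially many samples (Theorem 3.4 and Proposition 3.6). Finally, we extend the obstruction to Gaussian regression and to the reweighting formulation of Hanada et al. with squared loss and an arbitrary regularizer (Section 4).

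## 2. Problem Setup

We work with binary sensors and a correctly specified model. Write $[d]=\{1,\dots,d\}$ and $\operatorname{sgn}0=0$. The symbol $\mathbb E_0$ denotes expectation over independent uniform signs. Constants hidden by $O(\cdot)$ are absolute.

**Development phase.** The input $x$ is uniform on $\{-1,1\}^d$. The response $y\in\{-1,1\}$ satisfies $\mathbb E[y\mid x]=x^\top\beta$, where
$$\beta\in\mathcal B_k:=\{\beta\in\mathbb R^d:\ |\mathcal S(\beta)|\le k,\ \|\beta\|_1\le1\}$$
and $\mathcal S(\beta)$ is the support of $\beta$. Features outside $\mathcal S(\beta)$ are *irrelevant*.

**Deployment phase.** A covariate shift (Shimodaira, 2000) is given by a density ratio in
$$\mathcal W_\delta:=\{w:\{-1,1\}^d\to[1-\delta,1+\delta]\ :\ \mathbb E_0w=1\}.$$
A user observes a dataset $D=(X,\boldsymbol y)$ of $n$ independent instances from
$$P_{\beta,w}(x,y)=2^{-d-1}\,w(x)\,(1+y\,x^\top\beta). \tag{1}$$
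We also write $P_{\beta,w}$ for probabilities over the dataset and the learner's randomness. In Hanada et al. (2026), users reweight the development data instead. We treat that formulation in Section 4.

**Screenable learners.** A learner can be run on the columns $X_V$ for any $V\subseteq[d]$. It returns a set $\hat S_V\subseteq V$ that depends on $X_V$, $\boldsymbol y$ and an independent random seed. We write $\hat S=\hat S_{[d]}$. The learner may depend on all problem parameters except $\beta$ and $w$. It is *screenable* if, for every dataset and seed,
$$\hat S\subseteq V\quad\Longrightarrow\quad\hat S_V=\hat S. \tag{2}$$
Taking $V=\hat S(D)\cup\hat S(D')$ gives the form that we use. For two datasets with the same responses, run with the same seed,
$$D\text{ and }D'\text{ agree on the columns }\hat S(D)\cup\hat S(D')\quad\Longrightarrow\quad\hat S(D)=\hat S(D'). \tag{3}$$

With ties broken in a fixed order, the following learners are screenable:

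- the support of a global minimizer of $\sum_i\ell(y_i,x_i^\top b+b_0)+R(b)$, for any loss and any regularizer;
- the best subset under any criterion computed from that subset's columns, such as BIC or the validation error of a nonlinear model;
- the features used by forward selection or a greedy decision tree, when stopping depends only on the steps taken and the best next step.

Thresholding a larger fitted model is generally not screenable, since the discarded features influenced the fit.

**DR feature subset.** Given a failure probability $\alpha>0$, define
$$\mathcal S_{\rm DR}(\beta):=\Big\{j\in[d]:\ \sup_{w\in\mathcal W_\delta}P_{\beta,w}(j\in\hat S)>\alpha\Big\}.$$
If a sensor in this set is removed, some user's selection changes with probability greater than $\alpha$. Even a developer who knows $\beta$ must therefore install all of $\mathcal S_{\rm DR}(\beta)$. The *waste* of the learner is
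$$s:=\max_{\beta\in\mathcal B_k}|\mathcal S_{\rm DR}(\beta)\setminus\mathcal S(\beta)|.$$

To exclude learners that select nothing, we call a learner *$\varepsilon$-accurate* if
$$P_{\beta,1}\big(\|\beta_{[d]\setminus\hat S}\|_1<\varepsilon\big)\ge1/2\qquad\text{for all }\beta\in\mathcal B_k .$$
Accuracy is required only without shift, and weak features may be omitted. Throughout, $0<\delta\le1/6$ and $0<\varepsilon\le1/2$. A larger shift range can only enlarge $\mathcal S_{\rm DR}$.

## 3. Main Results: Sample Complexity of Screenable Learners

In this section, we construct twin features and derive the lower bound from them. We then show that its exponent is attained.

### 3.1 Twin Features

Define positive numbers $a_1,\dots,a_k$ by
$$a_m=\delta\,\mathbb E_0\Big|\sum_{i<m}a_ix_i\Big|\quad(2\le m\le k),\qquad\sum_{m=1}^ka_m=\varepsilon. \tag{4}$$
The recursion is homogeneous, so the second condition determines $a_1$. The ratio $\Gamma_k:=\|a\|_2^2/a_1^2$ depends only on $k$ and $\delta$.

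**Lemma 3.1.** *We have*
$$\Gamma_k\ge(1+\delta^2/2)^{k-1}\qquad\text{and}\qquad\log\Gamma_k\ge(2/\pi-3\delta)\,\delta^2(k-1)-10 .$$

The proof is given in Appendix A.2.

Fix $m\ge2$. Place $a_1,\dots,a_{m-1}$ on a set $H$ of features, and place $a_{m+1},\dots,a_k$ on a disjoint set $U$. For $j\notin H\cup U$, let $\beta^j$ have these coefficients together with $a_m$ at position $j$. Let $h(x_H)$ be the contribution of $H$ to $x^\top\beta^j$, and put
$$w^j(x):=1+\delta\,x_j\operatorname{sgn}h(x_H).$$
Then $w^j\in\mathcal W_\delta$. Under $P_{\beta^j,w^{j'}}$, feature $j$ is relevant and $j'$ is its irrelevant twin.

We say that two random variables $A,B$ are *loosely coupled* if
$$\mathbb E[F(A)^2G(B)^2]\ge\big(\mathbb EF(A)\cdot\mathbb EG(B)\big)^2\qquad\text{for all bounded }F,G\ge0. \tag{5}$$
For indicator functions, this says that events of probabilities $p$ and $p'$ occur together with probability at least $(pp')^2$.

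**Lemma 3.2.** *There are random variables $(x_U,y,z,t,z',t')$ with the following properties for all distinct $j,j'\notin H\cup U$.*

*(a) Both $(z,t,t',x_U,y)$ and $(z',t',t,x_U,y)$ have the law of $(x_H,x_j,x_{j'},x_U,y)$ under $P_{\beta^j,w^{j'}}$.*

*(b) Both $(z,t,x_U,y)$ and $(z',t',x_U,y)$ have the law of $(x_H,x_j,x_U,y)$ under $P_{\beta^j,1}$.*

*(c) Conditionally on $(x_U,y)$, the pairs $(z,t)$ and $(z',t')$ are loosely coupled.*

The proof is given in Appendix A.3. By (a), the environments in which $j$ and $j'$ have opposite roles can share all their data outside $H$. By (b), the shift is invisible when the irrelevant twin is hidden. Property (c) prevents a learner from making its two conflicting decisions only on disjoint events.

### 3.2 Lower Bound for All Screenable Learners

**Theorem 3.3.** *Let $d\ge5k$ and $\alpha\le(6k)^{-4}$. If a screenable learner is $\varepsilon$-accurate with*
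$$n\le\frac{\Gamma_k}{2\varepsilon^2}$$
*instances, then its waste satisfies*
$$s>\frac{d-5k}{8k}.$$
*If, in addition, the law of $\hat S$ is equivariant under permutations of the features, then for some $\beta\in\mathcal B_k$ the set $\mathcal S_{\rm DR}(\beta)$ contains every irrelevant feature.*

The proof is given in Appendix A.4. It uses accuracy only in a weak form: when $\|\beta\|_1=\varepsilon$, the learner selects at least one relevant feature with probability at least $1/2$. For larger $\alpha$, the theorem applies with $k$ replaced by any smaller positive integer $k'$ satisfying $\alpha\le(6k')^{-4}$.

### 3.3 A Screenable Learner with the Optimal Exponent

The lower bound is matched by best subset selection with a penalty whose increments decrease geometrically. For $\rho>0$, let $q_m:=\frac{\varepsilon^2}{2k}(1+\rho)^{-m}$ and
$$\hat S_V:=\operatorname*{argmin}_{S\subseteq V,\ |S|\le k}\Big\{\min_b\frac1n\|\boldsymbol y-X_Sb\|_2^2-q_{|S|}\Big\}, \tag{6}$$
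with ties broken in a fixed order. This learner is screenable.

**Theorem 3.4.** *There is an absolute constant $C$ such that the following holds with $\rho=(2/\pi+C\delta)\delta^2$. If*
$$n\ge100\,k^2\delta^{-6}\varepsilon^{-2}(1+\rho)^k\log(4d^2/\alpha),$$
*then for every $\beta\in\mathcal B_k$ and $w\in\mathcal W_\delta$ the learner (6) satisfies*
$$P_{\beta,w}\big(\hat S\subseteq\mathcal S(\beta)\ \text{ and }\ \|\beta_{[d]\setminus\hat S}\|_1<\varepsilon\big)\ge1-\alpha. \tag{7}$$

The proof is given in Appendix A.5. Lemma 3.1 and the two theorems yield our main conclusion.

**Corollary 3.5.** *Let $d\ge5k$, $\alpha\le(6k)^{-4}$ and $0\le s_0\le(d-5k)/(8k)$. The smallest sample size $n^*$ for which an $\varepsilon$-accurate screenable learner with waste at most $s_0$ exists satisfies*
$$\log n^*=\Big(\frac2\pi+O(\delta)\Big)\delta^2k+O\Big(\log\frac{k\log(d/\alpha)}{\delta\varepsilon}\Big).$$

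Thus a budget of $(d-5k)/(8k)$ spare sensors does not improve the leading exponent. The exponential cost comes from screenability, as the following standard thresholding argument shows.

**Proposition 3.6.** *If $n\ge10^4(k/\varepsilon)^4\log(4d^2/\alpha)$, then least squares over the unit $L_1$ ball followed by thresholding satisfies (7) for every $\beta\in\mathcal B_k$ and $w\in\mathcal W_\delta$.*

The threshold and the proof are given in Appendix A.6.

## 4. Other Deployment Models

**Screenability with high probability.** Suppose that, under every $P_{\beta,w}$, condition (2) holds simultaneously for all $V$ with probability at least $1-\alpha$. Modify the learner to return $[d]$ whenever (2) fails. The modified learner satisfies (3), remains accurate, and selects each feature with probability at most $\alpha$ higher. The proof of Theorem 3.3 uses only (3). Its conclusion therefore holds for the original learner when $2\alpha\le(6k)^{-4}$.

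**Gaussian regression.** Replace (1) by $x\sim N(0,\Sigma)$ and $y=x^\top\beta+e$, with independent noise $e\sim N(0,1)$. The development covariance is $I$. The admissible deployment covariances have unit diagonal and satisfy $\|\Sigma-I\|_{\rm op}\le\delta$. All other definitions are unchanged.

**Theorem 4.1.** *In this model, Theorem 3.3 holds with $\Gamma_k=(1+\delta^2)^{k-1}$.*

The proof is given in Appendix B.1.

**Reweighting the development data.** In Hanada et al. (2026), the weights form a vector in $[1-\delta,1+\delta]^n$ with sum $n$. The DR feature subset is the union of the supports of the weighted solutions. Consider this formulation for
$$\sum_{i\in[n]}w_i(y_i-x_i^\top b-b_0)^2+R(b), \tag{8}$$
where $R$ is any regularizer for which a finite minimum is always attained. To remove sampling error, let the dataset contain one instance for each $(x,e)\in\{-1,1\}^{d+1}$, with $y=x^\top\beta+\sigma e$ for a fixed $\sigma>0$. Here $\|\beta\|_1$ is unrestricted.

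**Proposition 4.2.** *Suppose that, for every $k$-sparse $\beta$, the DR feature subset of (8) contains fewer than $(d-k+1)/k$ irrelevant features. Then there is a $k$-sparse $\beta$ with*
$$\|\beta\|_2^2\ge\sigma^2\big((1+\delta^2/2)^k-1\big)$$
*for which every unweighted solution vanishes on all of $\mathcal S(\beta)$.*

The proof is given in Appendix B.2.

## 5. Conclusions and Future Works

We determined the exponential rate of the sample size needed to combine safe elimination, accuracy, and a small DR feature subset. With $n$ instances, a screenable learner can meet these requirements only for shifts of size $O(\sqrt{\log n/k})$. Changing the loss, the regularizer or the screening bound does not remove this limit.

Several questions remain. Our exponent in $k$ requires a failure probability that is polynomially small in $k$, and we do not know the optimal rate for a fixed constant $\alpha$. The learner (6) searches over subsets, and an efficient screenable learner with the same exponent would be of interest.

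Finally, our lower bound concerns a learner fixed before the signal is known, and its hard signals contain weak coefficients at many scales. It leaves room for assumptions on the minimum signal strength, for learners tailored to the development data, and for guarantees that preserve each user's risk approximately.

## Impact Statement

This work is theoretical. It clarifies which guarantees can be offered when sensors are removed before deployment, and we see no direct societal risk arising from it.

## A. Proofs for the Main Results

### A.1 Lemmas to be Used

**Lemma A.1** (Szarek, 1976; Tyurin, 2009; Goldstein, 2010). *For every real vector $u$,*
$$\|u\|_2/\sqrt2\le\mathbb E_0|u^\top x|\le\|u\|_2,\qquad\Big|\mathbb E_0|u^\top x|-\sqrt{2/\pi}\,\|u\|_2\Big|\le\|u\|_\infty .$$

The lower bound is the sharp Khintchine inequality. The last bound follows from the mean central limit theorem: for $u\ne0$, the Wasserstein-1 distance between $u^\top x/\|u\|_2$ and $N(0,1)$ is at most $\sum_i|u_i|^3/\|u\|_2^3$.

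The next lemma is a reverse hypercontractive inequality of the kind proved by Mossel et al. (2013). We give a direct proof.

**Lemma A.2.** *(i) If the joint law $\mu$ of $(A,B)$ has marginals $p,p'$ and $\mu\ge\frac12\,p\otimes p'$, then $A$ and $B$ are loosely coupled.*

*(ii) If the pairs $(A_i,B_i)$, $i\in[n]$, are independent and each is loosely coupled, then $(A_i)_i$ and $(B_i)_i$ are loosely coupled.*

*Proof.* (i) We may assume $\mathbb EF=\mathbb EG=1$. Let $\sigma_F,\sigma_G$ be the standard deviations. Write $\mu=\frac12p\otimes p'+\frac12\nu$, where $\nu$ is a probability law with the same marginals. Then
$$\mathbb E_{p\otimes p'}[F^2G^2]=(1+\sigma_F^2)(1+\sigma_G^2)\ge1+2\sigma_F\sigma_G,$$
$$\mathbb E_\nu[F^2G^2]\ge2\,\mathbb E_\nu[FG]-1\ge1-2\sigma_F\sigma_G .$$
Averaging gives (5).

(ii) Apply (5) to the last pair with the others fixed. This replaces $F$ and $G$ by their averages over $A_n$ and $B_n$. Induction completes the proof. ∎

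**Lemma A.3.** *Under $P_{\beta,w}$, let $\Sigma=\mathbb E[xx^\top]$, $\hat\Sigma=X^\top X/n$ and $g=X^\top(\boldsymbol y-X\beta)/n$. Put $\gamma=\sqrt{2\log(4d^2/\alpha)/n}$. Then $\Sigma_{jj}=1$ and $\|\Sigma-I\|_{\rm op}\le\delta$. With probability at least $1-\alpha$,*
$$\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le\gamma,\qquad\|g\|_\infty\le2\gamma. \tag{9}$$

*Proof.* We have $|v^\top(\Sigma-I)v|=|\mathbb E_0[(w-1)(v^\top x)^2]|\le\delta\|v\|_2^2$. The variables $x_jx_l$ lie in $[-1,1]$. The variables $x_j(y-x^\top\beta)$ are centered and lie in $[-2,2]$. By Hoeffding's inequality, each of the at most $2d^2$ bounds in (9) fails with probability at most $2e^{-n\gamma^2/2}$. ∎

### A.2 Growth of the Coefficients (Lemma 3.1)

Let $\kappa_m=\mathbb E_0|\sum_{i\le m}a_ix_i|/\|a_{\le m}\|_2$. By (4),
$$\Gamma_k=\prod_{m<k}(1+\delta^2\kappa_m^2).$$
Lemma A.1 gives $1/2\le\kappa_m^2\le1$, which proves the first bound.

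It follows that $a_1\le\theta_m\|a_{\le m}\|_2$, where $\theta_m=(1+\delta^2/2)^{-(m-1)/2}$. Also, $a_i\le\delta\|a_{\le m}\|_2$ for $2\le i\le m$. Lemma A.1 therefore gives $\kappa_m\ge\sqrt{2/\pi}-\delta-\theta_m$, and hence $\kappa_m^2\ge2/\pi-2\delta-2\theta_m$.

Since $1-(1+\delta^2/2)^{-1/2}\ge\delta^2/5$, we have $\sum_m\theta_m\le5/\delta^2$. Summing the inequality $\log(1+\delta^2\kappa_m^2)\ge\delta^2\kappa_m^2-\delta^4/2$ proves the second bound. ∎

### A.3 Coupling of Twin Features (Lemma 3.2)

Let $r$ be the contribution of $U$ to $x^\top\beta^j$, and put $c=1+yr\ge1/2$. All densities below are relative to uniform signs.

Under both $P_{\beta^j,1}$ and $P_{\beta^j,w^{j'}}$, the density of $(x_U,y)$ is $c$. Draw $(x_U,y)$ from this law and condition on it. Under $P_{\beta^j,1}$, the conditional density of $(x_H,x_j)$ is
$$p(z,t)=1+\frac yc\big(h(z)+a_mt\big).$$
Under $P_{\beta^j,w^{j'}}$, the conditional density of $(x_H,x_j,x_{j'})$ is
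$$\tilde p(z,t,t')=\big(1+\delta t'\operatorname{sgn}h(z)\big)\,p(z,t).$$
Averaging $\tilde p$ over $t'$ gives $p$. We have $\mathbb E_0h=\mathbb E_0\operatorname{sgn}h=0$ and $\delta\,\mathbb E_0|h|=a_m$. Averaging $\tilde p$ over $z$ therefore gives
$$\bar p(t,t')=1+\frac{ya_m}{c}(t+t'),$$
which is symmetric in $t$ and $t'$. Since $a_m\le\delta/2$, we have $|\bar p-1|\le2\delta$.

Draw $(z,t,z',t')$ from the density
$$\mu(z,t,z',t')=\frac{\tilde p(z,t,t')\,\tilde p(z',t',t)}{\bar p(t,t')}.$$
By the symmetry of $\bar p$, averaging over $z'$ gives $\tilde p(z,t,t')$ and averaging over $z$ gives $\tilde p(z',t',t)$. This proves (a), and (b) follows by averaging over the irrelevant twin. Finally, $\delta\le1/6$ gives
$$\mu\ge\frac{(1-\delta)^2}{1+2\delta}\,p(z,t)\,p(z',t')\ge\frac{25}{48}\,p(z,t)\,p(z',t').$$
Lemma A.2(i) proves (c). ∎

### A.4 Proof of the Lower Bound (Theorem 3.3)

Choose distinct indices $j_1,\dots,j_k$ uniformly at random, and let $\beta$ have coefficient $a_m$ at $j_m$. Let $\pi_m$ be the probability, over these indices and $P_{\beta,1}$, that
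$$j_m\in\hat S\quad\text{and}\quad j_1,\dots,j_{m-1}\notin\hat S .$$
Since $\|\beta\|_1=\varepsilon$, accuracy gives $\sum_m\pi_m\ge1/2$. With $M=d-k+1$, we will show that
$$\pi_m\le\frac{2s+1}{M}+(4\alpha)^{1/4}\qquad\text{for every }m. \tag{10}$$
To do so, condition on all indices except $j_m$. Then $j_m$ is uniform on a set $J$ of $M$ candidates.

**The first feature.** Let $m=1$, and let $\beta^-$ be $\beta$ with the coefficient $a_1$ deleted. For one instance, the second moment of the likelihood ratio of $P_{\beta,1}$ to $P_{\beta^-,1}$ is
$$1+a_1^2\,\mathbb E_0\big[(1+yx^\top\beta^-)^{-1}\big]\le e^{2a_1^2}. \tag{11}$$
We have $na_1^2\le n\varepsilon^2/\Gamma_k\le1/2$, so the second moment for $n$ instances is at most $e$.

If $j_1\notin\mathcal S_{\rm DR}(\beta^-)$, the Cauchy–Schwarz inequality gives $P_{\beta,1}(j_1\in\hat S)\le\sqrt{e\alpha}$. At most $s$ candidates belong to $\mathcal S_{\rm DR}(\beta^-)$. Hence $\pi_1\le s/M+\sqrt{e\alpha}$, which implies (10).

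**A common probability space.** Let $m\ge2$, $H=\{j_1,\dots,j_{m-1}\}$ and $U=\{j_{m+1},\dots,j_k\}$. Take $n$ independent copies of the variables in Lemma 3.2, and stack them as $X_U,\boldsymbol y,Z,T,Z',T'$. Independently, draw the learner's seed and a column $N_l$ of uniform signs for each $l\in J$. Let $\Omega$ consist of $X_U$, $\boldsymbol y$, the seed and all the $N_l$.

For $j\in J$, let $D_j$ be the dataset with responses $\boldsymbol y$, columns $Z$ on $H$, $X_U$ on $U$, $T$ at $j$, and $N_l$ at every other $l\in J$. Define $D'_j$ in the same way from $(Z',T')$. By Lemma 3.2(b), both are samples from $P_{\beta^j,1}$, and they have the same conditional law given $\Omega$. Put
$$\phi_j:=\Pr\big(j\in\hat S(D_j),\ \hat S(D_j)\cap H=\emptyset\ \big|\ \Omega\big),\qquad\Phi:=\sum_{j\in J}\phi_j .$$
The probability to be bounded is $\mathbb E\Phi/M$.

**Two conflicting decisions.** Call an ordered pair $(j,j')\in J^2$ *good* if
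$$j\ne j',\qquad j'\notin\mathcal S_{\rm DR}(\beta^j),\qquad j\notin\mathcal S_{\rm DR}(\beta^{j'}).$$
For a good pair, consider the following four datasets. They share the responses and all columns not shown. Their laws follow from Lemma 3.2(a) and (b).

| Dataset | Columns $H$ | Column $j$ | Column $j'$ | Law of an instance |
|---|---|---|---|---|
| $D_j$ | $Z$ | $T$ | $N_{j'}$ | $P_{\beta^j,1}$ |
| $\tilde D$ | $Z$ | $T$ | $T'$ | $P_{\beta^j,w^{j'}}$ |
| $\tilde D'$ | $Z'$ | $T$ | $T'$ | $P_{\beta^{j'},w^{j}}$ |
| $D'_{j'}$ | $Z'$ | $N_j$ | $T'$ | $P_{\beta^{j'},1}$ |

Because the pair is good, with probability at least $1-4\alpha$ we have
$$j'\notin\hat S(D_j)\cup\hat S(\tilde D)\quad\text{and}\quad j\notin\hat S(\tilde D')\cup\hat S(D'_{j'}). \tag{12}$$
On this event, (3) gives $\hat S(D_j)=\hat S(\tilde D)$ and $\hat S(\tilde D')=\hat S(D'_{j'})$.

Let $\mathcal E$ be the event that $j\in\hat S(D_j)$, that $j'\in\hat S(D'_{j'})$, and that both selections avoid $H$. Suppose that $\mathcal E$ and (12) both hold. Then $\hat S(\tilde D)$ and $\hat S(\tilde D')$ avoid $H$. These two datasets agree outside $H$, so (3) makes their selections equal. But the first contains $j$ and the second does not. This contradiction shows that $\Pr(\mathcal E)\le4\alpha$.

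Given $\Omega$, the event $\mathcal E$ is the intersection of an event about $(Z,T)$ and an event about $(Z',T')$. Their probabilities are $\phi_j$ and $\phi_{j'}$. The rows are conditionally independent, so Lemmas 3.2(c) and A.2(ii) give $\Pr(\mathcal E\mid\Omega)\ge(\phi_j\phi_{j'})^2$. By Jensen's inequality,
$$\mathbb E[\phi_j\phi_{j'}]\le2\sqrt\alpha\qquad\text{for every good pair}. \tag{13}$$

**Summing over pairs.** Expand $\Phi^2=\sum_{j,j'}\phi_j\phi_{j'}$. The diagonal contributes at most $\Phi$. For each $j$, at most $s$ other candidates lie in $\mathcal S_{\rm DR}(\beta^j)$. These pairs contribute at most $s\Phi$, and so do their reverses. Thus
$$\sum_{(j,j')\text{ good}}\phi_j\phi_{j'}\ge\max\{0,\Phi(\Phi-2s-1)\}\ge(\Phi-2s-1)_+^2 .$$
By (13), $\mathbb E(\Phi-2s-1)_+^2\le2M^2\sqrt\alpha$. Hence $\mathbb E\Phi\le2s+1+M(4\alpha)^{1/4}$, which proves (10).

**Conclusion.** Since $k(4\alpha)^{1/4}\le\sqrt2/6<1/4$, summing (10) over $m$ gives $k(2s+1)/M>1/4$. Therefore $s>(d-5k)/(8k)\ge0$.

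The class $\mathcal W_\delta$ is invariant under permutations of the features. For an equivariant learner, $\mathcal S_{\rm DR}(\beta)$ therefore contains either all irrelevant features or none. As $s>0$, it contains all of them for some $\beta$. ∎

### A.5 Proof of the Upper Bound (Theorem 3.4)

Work on the event (9). Write $S^*=\mathcal S(\beta)$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. For $|S|\le k$, define
$$L(S)=\min_v\|v\|_\Sigma^2,\qquad\hat L(S)=\min_v\big(v^\top\hat\Sigma v-2v^\top g\big),$$
where $v$ ranges over the vectors $b-\beta$ with $\mathcal S(b)\subseteq S$. The learner minimizes $\hat L(S)-q_{|S|}$. The constants hidden by $O(\cdot)$ below do not depend on $C$.

**Sampling error.** The assumption on $n$ gives $3k\gamma\le\delta^3/2$ and $24k\gamma^2\le\delta^6q_k$. Each admissible $v$ is $2k$-sparse, so $\|v\|_1^2\le3k\|v\|_\Sigma^2$. Hence
$$\big|v^\top(\hat\Sigma-\Sigma)v-2v^\top g\big|\le3k\gamma\|v\|_\Sigma^2+4\gamma\sqrt{3k}\,\|v\|_\Sigma\le\delta^3\big(\|v\|_\Sigma^2+q_k\big).$$
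It follows that
$$|\hat L(S)-L(S)|\le\delta^3(L(S)+q_k)\qquad\text{for all }|S|\le k. \tag{14}$$

**Accuracy.** From now on, let $S$ be the selected set and $m=|S|$. Since $\hat L(S^*)\le0$, comparison with $S^*$ gives $\hat L(S)\le q_m$. By (14),
$$L(S)\le\frac{1+\delta^3}{1-\delta^3}\,q_m. \tag{15}$$
Therefore $\|\beta_{[d]\setminus S}\|_1^2\le kL(S)/(1-\delta)<2kq_0=\varepsilon^2$.

**The gain from irrelevant features.** Suppose that $B=S\setminus S^*$ is nonempty. Put $A=S\cap S^*$ and $G=L(A)-L(S)$. Let $u=\beta-b$, where $b$ attains $L(A)$. Then $u$ is supported on $S^*$, $\|u\|_\Sigma^2=L(A)$ and $(\Sigma u)_A=0$. Consequently,
$$G=\max_{\mathcal S(v)\subseteq S}\big(2v^\top\Sigma u-\|v\|_\Sigma^2\big)\le\frac{\|(\Sigma u)_B\|_2^2}{1-\delta}.$$
For a unit vector $v$ supported on $B$, the variables $v^\top x$ and $u^\top x$ are independent and centered under the uniform law. Hence
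$$v^\top\Sigma u=\mathbb E_0[(w-1)(v^\top x)(u^\top x)]\le\delta\,\mathbb E_0|u^\top x|,$$
and so
$$G\le\frac{\delta^2}{1-\delta}\big(\mathbb E_0|u^\top x|\big)^2. \tag{16}$$
In particular, $G\le\delta^2L(A)/(1-\delta)^2$. Combining this with (15) and $L(A)=L(S)+G$ gives
$$L(A)\le(1+O(\delta^2))q_m,\qquad\|u\|_2^2\le(1+O(\delta))q_m,\qquad G=O(\delta^2q_m).$$
The error in (14) is therefore $O(\delta^3q_m)$ for every admissible superset of $A$.

**The residual has no large coordinate.** Let $j\in S^*\setminus A$. Since $|A\cup\{j\}|\le m$, optimality of $S$ gives $\hat L(S)\le\hat L(A\cup\{j\})$. Using $\Sigma_{jj}=1$, we obtain
$$(\Sigma u)_j^2\le L(A)-L(A\cup\{j\})\le G+O(\delta^3q_m)=O(\delta^2q_m).$$
Since $(\Sigma u)_A=0$, this yields
$$\|u\|_\infty\le\max_{j\in S^*}|(\Sigma u)_j|+\delta\|u\|_2=O(\delta\sqrt{q_m}).$$
Lemma A.1 now gives $\mathbb E_0|u^\top x|\le(\sqrt{2/\pi}+O(\delta))\sqrt{q_m}$. By (14) and (16), there is an absolute constant $C_1$ such that
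$$\hat L(A)-\hat L(S)\le(2/\pi+C_1\delta)\delta^2q_m .$$
On the other hand, $|A|\le m-1$, so optimality of $S$ gives
$$\hat L(A)-\hat L(S)\ge q_{|A|}-q_m\ge\rho q_m .$$
For $C>C_1$ these inequalities contradict each other. Thus $S\subseteq S^*$. ∎

### A.6 A Learner without Screenability (Proposition 3.6)

Let $\hat b$ minimize $\|\boldsymbol y-Xb\|_2^2$ over $\|b\|_1\le1$, and select $\hat S=\{j:|\hat b_j|>4\sqrt\gamma\}$. Put $v=\hat b-\beta$, so that $\|v\|_1\le2$.

On the event (9), optimality gives $v^\top\hat\Sigma v\le2v^\top g\le8\gamma$. Thus $\|v\|_\Sigma^2\le12\gamma$ and $\|v\|_\infty\le4\sqrt\gamma$. No irrelevant feature is selected, and every omitted coefficient has absolute value at most $8\sqrt\gamma$. The assumption on $n$ gives $8k\sqrt\gamma<\varepsilon$. ∎

## B. Proofs for the Other Deployment Models

### B.1 Gaussian Regression (Theorem 4.1)

Define $a_m=\delta\|a_{<m}\|_2$ for $m\ge2$, scaled so that $\|a\|_1=\varepsilon$. Then $\Gamma_k=(1+\delta^2)^{k-1}$. Appendix A.4 applies with Gaussian columns $N_l$ once we establish (11) and Lemma 3.2 in this model.

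The second moment in (11) is now $(1-2a_1^2)^{-1/2}$. This is at most $e^{2a_1^2}$ because $a_1\le1/2$.

For Lemma 3.2, put $\eta=\|a_{<m}\|_2$, and let $u$ be the unit vector $a_{<m}/\eta$ placed on $H$. In place of $w^{j'}$, use the admissible covariance
$$I+\delta(u\,\mathbf e_{j'}^\top+\mathbf e_{j'}u^\top),$$
where $\mathbf e_{j'}$ is the coordinate vector. Draw $(z,t,t')=(x_H,x_j,x_{j'})$ under this covariance. Put $\zeta=u^\top z$ and $\tilde y=\eta\zeta+a_mt+e$. The response is $\tilde y$ plus the independent contribution of $x_U$.

The variables $t,t'$ are independent standard normals, and both have covariance $a_m$ with $\tilde y$. The law of $(t,t',\tilde y)$ is thus symmetric in $t,t'$. Given this triple, draw $z'$ independently of $z$, from the conditional law of $z$ with $t$ and $t'$ exchanged. All variables are jointly Gaussian, and (a) and (b) hold.

For (c), condition on $\tilde y$, whose variance is $v=1+\eta^2+a_m^2\le5/4$. All covariances below are conditional. The covariance matrices of $(z,t)$ and $(z',t')$ have eigenvalues at least $1/v$. The components of $z,z'$ orthogonal to $u$ are independent of everything else. Direct calculation gives
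$$\operatorname{Cov}(\zeta,t)=-\frac{\delta\eta^2}{v},\qquad\operatorname{Cov}(\zeta,t')=\delta\Big(1-\frac{\eta^2}{v}\Big),\qquad\operatorname{Cov}(t,t')=-\frac{a_m^2}{v},$$
with the symmetric formulas for $\zeta'=u^\top z'$.

The covariance vector of $\zeta$ with $(t,t')$ has norm at most $\delta$, and the covariance matrix of $(t,t')$ has eigenvalues at least $1/2$. The regression of $\zeta$ on $(t,t')$ therefore has variance at most $2\delta^2$, and the same holds for $\zeta'$. Conditional independence gives $|\operatorname{Cov}(\zeta,\zeta')|\le2\delta^2$.

The cross-covariance of $(z,t)$ and $(z',t')$ thus has operator norm at most $\delta+2\delta^2$. All canonical correlations are at most $v(\delta+2\delta^2)<1/2$.

Borell's (1982) inequality states that standard normals $A,B$ with correlation $\varrho$ satisfy $\mathbb E[f(A)g(B)]\ge\|f\|_p\|g\|_{p'}$ for $f,g\ge0$, whenever $0<p,p'<1$ and $(1-p)(1-p')\ge\varrho^2$. With $p=p'=1/2$, each canonical pair is loosely coupled. The canonical pairs are independent, so Lemma A.2(ii) proves (c). ∎

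### B.2 Reweighted Development Data (Proposition 4.2)

Define $a_m=\delta\,\mathbb E_0|\sigma e+\sum_{i<m}a_ix_i|$ for $m\in[k]$. Lemma A.1 gives $\sigma^2+\|a\|_2^2\ge\sigma^2(1+\delta^2/2)^k$.

Place these coefficients at uniformly random distinct indices $j_1,\dots,j_k$ to form $\beta$. Let $\beta^{-m}$ be $\beta$ with $a_m$ deleted. For each $m$, the index $j_m$ lies in the DR feature subset for $\beta^{-m}$ with probability less than $1/k$. We can therefore fix indices for which this happens for no $m$.

Suppose that an unweighted solution $(b,b_0)$ for $\beta$ is nonzero somewhere on $\mathcal S(\beta)$. Let $m$ be the first index with $b_{j_m}\ne0$, and put
$$j=j_m,\qquad h=\sigma e+\sum_{i<m}a_ix_{j_i},\qquad w=1+\delta x_j\operatorname{sgn}h .$$
These weights are admissible. Let $Q$ be the unweighted mean squared residual for $\beta$. Let $Q^-$ and $Q^-_w$ be the unweighted and weighted mean squared residuals for $\beta^{-m}$.

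At every point whose $j$th coefficient is zero, $Q^-_w=Q^-=Q-a_m^2$. At $(b,b_0)$, the residual for $\beta^{-m}$ is $h-b_jx_j+r$, with $r$ independent of $(h,x_j)$. Hence at this point also
$$Q^-_w=Q^--2\delta b_j\,\mathbb E_0|h|=Q^--2a_mb_j=Q-a_m^2 .$$

In the weighted problem for $\beta^{-m}$, the point $(b,b_0)$ is therefore at least as good as every point whose $j$th coefficient is zero. Some minimizer of that problem thus uses feature $j_m$, contrary to the choice of indices. ∎
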